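\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\tensor}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\left\|\,#1\,\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\aitch}{\mathcal{H}}
\newcommand{\kay}{\mathcal{K}}

\title{On the Nayak--Salzman bound for \\
       entanglement-assisted communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With the help of shared entanglement, one qubit can carry two classical
bits. Nayak and Salzman showed that neither interaction nor a tolerance
for error improves on this, beyond what guessing achieves. In Yao's
model of communication, with any shared state independent of the input,
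a sender who transmits~$m$ qubits in all conveys a uniformly random
$n$-bit string with probability at most~$2^{2m}/2^n$, however many
qubits the receiver sends back.

We give a simpler proof of this theorem. We expand the sender's
messages, and only those, in the standard basis, observe that in each
of the~$2^m$ resulting terms the receiver may act first, and apply the
Cauchy--Schwarz inequality. The proof deals only with vectors and their
lengths. It needs no teleportation, density matrices, operator
inequalities or entropies.
\end{abstract}

\section{Introduction}

Suppose that Alice knows an $n$-bit string and would like Bob to learn
it by way of a quantum channel. If she sends a single message and they
share no entanglement, she needs essentially~$n$
qubits~\cite{Holevo73,Nayak99}. If they share EPR pairs, superdense
coding~\cite{BennettW92} brings this down to~$n/2$. One may hope to save
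more by using a different entangled state, by letting Bob talk back, or
by settling for a small probability of success. Sharpening a bound of
Cleve, van~Dam, Nielsen and Tapp~\cite{CleveDNT98}, Nayak and
Salzman~\cite{NayakS02,NayakS06} determined exactly what can be gained.

In this paper, we give a short proof of their theorem in its full
generality. The model is theirs, and is recalled in
Section~\ref{sec-model}.

\begin{theorem}[Nayak and Salzman~{\cite[Theorem~1.1]{NayakS02}}]
\label{thm-main}
Let Alice's input~$X$ be uniform over~$\set{0,1}^n$, and let Alice and
Bob share an arbitrary quantum state independent of~$X$. Consider any
protocol in which Alice sends Bob a total of~$m$ qubits. The number of
rounds, and the number of qubits Bob sends, are unrestricted. Then Bob's
output~$Y$ satisfies
\[
\Pr[Y = X] ~\le~ \frac{2^{2m}}{2^n}.
\]
\end{theorem}

Success with probability~$\delta > 0$ therefore costs Alice at
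least~$\frac12 (n - \log_2 \frac1\delta)$ qubits. For~$2m \le n$ the
bound is attained when she sends~$2m$ bits by superdense coding and Bob
guesses the others.

The original proof rests on a normal form for the joint state. It
consists of an orthonormal family determined by Alice and a linear map
of prescribed Hilbert--Schmidt norm determined by Bob, both of which are
rebuilt after every message. Two shorter routes are now known.

The first goes through the no-signalling principle. Wu and
Yuen~\cite{WuY15} used this principle to simplify the result and to
extend it to super-quantum correlations. To derive
Theorem~\ref{thm-main} from it, one replaces each of Alice's qubits by
two classical bits using teleportation~\cite{BennettBC+93}, and lets Bob
guess these bits instead of receiving them. (This device is well known;
see Klauck and de~Wolf~\cite[Lemma~1]{KlauckW13}.) One checks that all
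the guesses are right with probability~$2^{-2m}$, and that the original
protocol is reproduced conditioned on this event. No-signalling then
limits the overall success probability to~$2^{-n}$. This is the simplest
earlier proof that we know.

The second route follows Bob's reduced state from round to round. Lai
and Chung~\cite{LaiC18} do this with the leakage chain rule for
min-entropy~\cite{WinklerTHR11}. Underlying the rule is the operator
inequality $\rho_{MB} \le 2\, I_M \tensor \rho_B$ for a qubit~$M$, which
may be obtained by averaging over the four Pauli operators, and may also
be applied without mention of entropy.

Each of these routes obtains the factor of four per qubit from a
separate fact of quantum information theory: the correctness of
teleportation, or the Pauli average. We show that no such fact is
needed. The identity $I = \ket{0}\bra{0} + \ket{1}\bra{1}$, applied to
each qubit Alice sends, splits the final state into~$2^m$ terms. In each
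term nothing passes from Alice to Bob, so his operations commute to the
front, and the term by itself would give success probability at
most~$2^{-n}$. Since the terms add as amplitudes, their number enters the
bound squared. The commutation of operations on disjoint qubits is also
what proves no-signalling. Apart from it, we use only the triangle and
Cauchy--Schwarz inequalities. There is no auxiliary protocol to verify,
no conditioning, and no inequality to carry through the rounds.

Expanding messages in the standard basis is an idea of Yao~\cite{Yao93}
and Kremer~\cite{Kremer95}. Razborov~\cite[Proposition~3.3]{Razborov03}
noted that the operators which arise have norm at most one, and used
this to handle prior entanglement. These decompositions expand the
messages of both players, so the number of terms grows with Bob's
communication. Our contribution is to leave Bob's messages unexpanded.
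This removes the dependence, and makes his part of each term
norm-preserving, which is what the sharp bound calls for. Related steps
occur in the cutting of wires in quantum circuits~\cite{PengHOW20}, and
in work of Wilde~\cite[Lemma~3.1]{Wilde26} on protocols with classical
feedback and no prior entanglement. Wilde fixes Bob's messages and moves
Alice's operations to the front; we reorder in the opposite direction.

\subsection{Organisation of the paper}

Section~\ref{sec-prelims} fixes the model and the notation. In
Section~\ref{sec-encoding} we look at the states produced by a single
message, and bound the probability of decoding any states of that form.
In Section~\ref{sec-inter} we show that interaction produces states of
the same form, and deduce Theorem~\ref{thm-main}. The proof relies on
none of the results cited above.

\section{Preliminaries}
\label{sec-prelims}

\subsection{The communication model}
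\label{sec-model}

We work in Yao's model~\cite{Yao93} with prior entanglement, as
in~\cite{NayakS02}. The players start with a unit vector~$\ket{\psi}$
that does not depend on Alice's input~$x \in \set{0,1}^n$. It comprises
the shared state and all the work qubits, and each of its qubits is held
by one of the players. A protocol is a finite sequence of steps. In each
step a player either applies a unitary operator to the qubits that he or
she holds, or hands one qubit to the other player. The schedule of steps
is fixed in advance. Alice's unitary operators may depend on~$x$, and
Bob's may not. (This covers an input supplied in a register, since Alice
may begin by writing~$x$ into blank qubits.)

Let~$\ket{\psi_x} \in \aitch_A \tensor \aitch_B$ be the final state on
input~$x$, where~$\aitch_A$ and~$\aitch_B$ are the spaces of the qubits
Alice and Bob hold at the end. Bob obtains his output from a projective
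measurement~$\set{P_y}_{y \in \set{0,1}^n}$ on~$\aitch_B$, so that
\[
\Pr[Y = y \mid X = x] ~=~ \norm{(I \tensor P_y) \ket{\psi_x}}^2 .
\]
As usual, mixed initial states, random coins, and intermediate or
generalised measurements are accommodated by adding work qubits, at no
cost in communication.

\subsection{Miscellanea}

A \emph{contraction} is a linear map that does not increase the length
of any vector. Products of contractions are contractions, and so is the
tensor product of a contraction with an identity operator.

For a bit~$b$, we view~$\bra{b}_A$ as a map that removes a specified
qubit of Alice, retaining the component of the state in which that qubit
is~$b$. It is a contraction. We view~$\ket{b}_B$ as a map that gives Bob
a \emph{new} qubit in state~$\ket{b}$. It preserves length. Handing a
qubit from Alice to Bob changes only the name of that qubit, and is thus
the map
\begin{equation}
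\label{eqn-send}
\ket{0}_B \bra{0}_A ~+~ \ket{1}_B \bra{1}_A .
\end{equation}

\section{A bound for encoding}
\label{sec-encoding}

Suppose first that Alice applies a unitary operator~$U_x$ and sends~$m$
qubits, after which Bob measures. By~(\ref{eqn-send}), the final state
is
\[
\sum_{c \in \set{0,1}^m}
   \bigl( \bra{c}_A U_x \tensor I \bigr) \, \ket{\psi} \ket{c}_B .
\]
Each term is a unit vector independent of~$x$, acted on by a contraction
that leaves Bob's qubits alone. This property is enough for the bound.

\begin{lemma}
\label{thm-decoding}
Suppose that for every~$x \in \set{0,1}^n$,
\begin{equation}
\label{eqn-form}
\ket{\psi_x} ~=~ \sum_{c \in \set{0,1}^m} (A_{x,c} \tensor I) \ket{\phi_c},
\end{equation}
where~$\kay$ is a Hilbert space, the~$\ket{\phi_c} \in \kay \tensor
\aitch_B$ are unit vectors independent of~$x$, and the~$A_{x,c} : \kay
\to \aitch_A$ are contractions. Then every projective
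measurement~$\set{P_y}$ on~$\aitch_B$ satisfies
\[
\sum_x \norm{(I \tensor P_x) \ket{\psi_x}}^2 ~\le~ 2^{2m}.
\]
\end{lemma}

\begin{proof}
The projection~$P_x$ and the contraction~$A_{x,c}$ act on different
tensor factors, so the triangle inequality gives
\begin{equation}
\label{eqn-amplitude}
\norm{(I \tensor P_x) \ket{\psi_x}}
  ~\le~ \sum_c \norm{(A_{x,c} \tensor I)(I \tensor P_x) \ket{\phi_c}}
  ~\le~ \sum_c \norm{(I \tensor P_x) \ket{\phi_c}} .
\end{equation}
Square, apply the Cauchy--Schwarz inequality, and sum over~$x$:
\[
\sum_x \norm{(I \tensor P_x) \ket{\psi_x}}^2
  ~\le~ 2^m \sum_c \sum_x \norm{(I \tensor P_x) \ket{\phi_c}}^2
  ~=~ 2^m \sum_c \norm{\ket{\phi_c}}^2
  ~=~ 2^{2m}. \qedhere
\]
\end{proof}

\section{Extension to interactive protocols}
\label{sec-inter}

\subsection{The main lemma}

We now allow messages in both directions, and find that the form of the
state is unchanged.

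\begin{lemma}
\label{thm-form}
In any protocol in which Alice sends a total of~$m$ qubits, the final
states~$\ket{\psi_x}$ satisfy the hypothesis of
Lemma~\ref{thm-decoding}.
\end{lemma}

\begin{proof}
Substitute~(\ref{eqn-send}) for each of Alice's~$m$ transmissions, and
multiply out. This expresses~$\ket{\psi_x}$ as a sum of terms indexed
by~$c \in \set{0,1}^m$. In term~$c$, the $i$th transmission is replaced
by two local operations: Alice removes her qubit with~$\bra{c_i}_A$, and
Bob creates a new one with~$\ket{c_i}_B$. All other steps, including
Bob's transmissions, are as before.

Fix~$c$. No qubit now passes from Alice to Bob, so \emph{a qubit on which
Alice has acted is never afterwards held by Bob}. Each of Bob's
operations therefore involves none of the qubits of Alice's earlier
operations, and commutes with those operations. Hence we may apply all
of Bob's operations first and all of Alice's afterwards, each in their
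original order.

Bob's operations preserve length and do not depend on~$x$, so they
take~$\ket{\psi}$ to a unit vector~$\ket{\phi_c} \in \kay \tensor
\aitch_B$ independent of~$x$. Here~$\kay$ is the space of Alice's
initial qubits together with all the qubits Bob sends her. Alice's
operations are contractions and involve only these qubits, so their
product is~$A_{x,c} \tensor I$ for a contraction~$A_{x,c} : \kay \to
\aitch_A$. Term~$c$ is thus~$(A_{x,c} \tensor I)\ket{\phi_c}$, as
required in~(\ref{eqn-form}).
\end{proof}

\subsection{Implications for the transmission of classical bits}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Lemmas~\ref{thm-form} and~\ref{thm-decoding},
\[
\Pr[Y = X]
  ~=~ \frac{1}{2^n} \sum_x \norm{(I \tensor P_x) \ket{\psi_x}}^2
  ~\le~ \frac{2^{2m}}{2^n}. \qedhere
\]
\end{proof}

\begin{remark}
The lemmas show that the numbers~$\Pr[Y = x \mid X = x]$, each at most
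one, sum to at most~$2^{2m}$. So if~$2m \le n$ and~$X$ has an arbitrary
distribution, Bob's success probability is at most the total weight of
the~$2^{2m}$ likeliest inputs. The extension to non-uniform inputs is
also noted in~\cite{NayakS02}.
\end{remark}

Superdense coding illustrates why these estimates lose nothing.
Take~$m = 1$ and~$n = 2$. Then~$\ket{\phi_c}$ is an EPR pair together
with a qubit~$\ket{c}$ on Bob's side, and in this state each of the four
outcomes of his Bell measurement has probability~$1/4$.
Inequality~(\ref{eqn-amplitude}) reads $1 \le \frac12 + \frac12$. Two
terms, each no better than a blind guess, interfere constructively to
give the right answer with certainty.

\end{document}
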